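# Equilateral Sets Are the Only Obstruction to Fast Metric Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many distances must be evaluated to cluster $n$ points of a metric space. For $k$-median the worst case is about $nk$, and the lower bound comes from the uniform metric. We show that this is the only obstruction. Let $E$ be the largest number of input points whose pairwise distances agree to within a factor $1+\epsilon$. For fixed $\epsilon,\delta>0$ and $k\le n^{1-\delta}$, we give a one-pass $O(1)$-approximation for $k$-median and $k$-means that evaluates $\tilde O(n\min\{k,E\})$ distances. It needs no coordinates, hash family or dimension bound, and it does not know $E$. A matching lower bound holds in every metric space once inputs may be slightly distorted. The same parameter governs approximate nearest neighbour search, and $\tilde O(En^{1+\delta})$ evaluations determine all distances up to a constant factor. For $\epsilon\le1/2$, the parameter $E$ is at most the square of the expansion or doubling constant, and it can be exponentially smaller than both.

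## 1 Introduction

An algorithm that sees a metric only through distance queries needs $\Omega(nk)$ of them to approximate $k$-median (Guha et al., 2000; Mettu and Plaxton, 2004). Ullah, Lang, Arora and Braverman (2023) argued that this bound is pessimistic. They showed that a fast approximate nearest neighbour (ANN) oracle gives fast streaming clustering, and they took such oracles from spaces of constant expansion and from spaces with locality-sensitive hashing.

These are sufficient conditions, and they leave two questions open. *"In which spaces can the $nk$ bound be beaten?"* And, *"is fast ANN search also necessary for beating it?"*

We answer both in the distance-query model, for classes of inputs that tolerate a small distortion. In the classical hard instance all nonzero distances are equal, so a query says almost nothing about other pairs. We prove that an input without a large, nearly exact copy of this instance is always easy.

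Our contributions are as follows.

1. We give one-pass algorithms for $k$-median, $k$-means and their coresets. The cost per point is the size of the largest nearly equilateral subset, up to logarithmic factors. We also prove matching lower bounds.
2. We show that the same quantity determines the query complexity of $c$-ANN search, in the worst case over data sets in a given space, for every $c>1$.
3. We build an ANN oracle with this query time in any metric. Its approximation factor has a doubly logarithmic term, which we prove necessary for pivot trees.
4. We construct constant-stretch spanners from few distance queries, which extends the upper bound to many other metric problems.

### 1.1 Prior Work

Fast algorithms based on distances alone have mostly relied on a small expansion or doubling constant (Karger and Ruhl, 2002; Beygelzimer et al., 2006; Har-Peled and Mendel, 2006). Recent fast clustering algorithms assume doubling structure (Cohen-Addad et al., 2021; Driemel et al., 2026), Euclidean coordinates (Cohen-Addad et al., 2025), or an efficiently constructible spanner (Jiang et al., 2025).

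The closest result is that of Krauthgamer and Lee (2005). They show that doubling dimension characterizes efficient black-box $c$-ANN search for $c<7/5$, and that it does not characterize coarser approximations. Clustering needs only coarse approximations, which leaves room for a smaller parameter. Their lower bound concerns a fixed data set, whereas ours is a worst case over subsets of a space.

Concentration of distances is a well-known cause of poor index performance (Chávez et al., 2001; Volnyansky and Pestov, 2009). Our upper bounds are a worst-case converse.

We borrow several techniques.

- Theorem 4 analyses a randomized form of AESA (Vidal, 1986). Kerber and Nigmetov (2019) analyse a similar procedure in doubling spaces.
- Our index is a vantage-point tree (Yianilos, 1993) with the overlapping splits and doubly exponential tail argument of Indyk (2001). Its lower bound adapts the distribution of Andoni et al. (2008).
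- Our spanner uses region growing (Awerbuch and Peleg, 1990).
- Our coreset combines successive sampling (Mettu and Plaxton, 2004), sampling within groups (Chen, 2009; Cohen-Addad and Li, 2019), and merge-and-reduce (Har-Peled and Mazumdar, 2004). Driving it with an ANN oracle follows Ullah et al. (2023).

### 1.2 Overview of results

Write $\mathrm{eq}_a(\mathcal X)$ for the largest number of points of $\mathcal X$ whose pairwise distances are positive and differ by a factor less than $a$. The exponent $z=1$ denotes $k$-median and $z=2$ denotes $k$-means. Throughout, $\epsilon\in(0,1]$ and $\delta\in[1/\log n,1]$. Section 2 has the full definitions.

**Theorem 1** (Clustering). *Let $P$ be a stream of $n$ points in any metric space, $E=\mathrm{eq}_{1+\epsilon}(P)$ and $K=\min\{k,E\}$. With high probability, one-pass algorithms that do not know $E$ return at most $k$ centres with the following guarantees.*

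1. *An absolute constant ratio, using $\tilde O(nK+k^2\epsilon^{-8})$ distance queries.*
2. *Ratio $O(1/(\epsilon\delta^2))^z$, using $\tilde O\big(K(n+k^{1+\delta}\epsilon^{-O(1)})\big)$ distance queries.*
3. *For $k$-median, ratio $O(\log\log(16E)/(\epsilon\delta))$, in total time $\tilde O\big(K(n+k^{1+\delta}\epsilon^{-O(1)})\big)$.*

*The first two algorithms run in time $\tilde O(nK)+\mathrm{poly}(k,1/\epsilon,\log n)$.*

**Theorem 2** (Coreset). *In the same setting, for every $\gamma\in(0,1)$, a $\gamma$-coreset can be computed with high probability in one pass, in time $\tilde O(nK)$ and space $\tilde O(k\gamma^{-2}\epsilon^{-2z})$.*

The term $nK$ is necessary. So is the term $k^2$, if the ratio is to be independent of $\epsilon$.

**Theorem 3** (Lower bounds). *Consider randomized algorithms that succeed with probability at least $2/3$.*

1. *Let $m\ge2$ and $2\le k\le n/3$. Any finite ratio on $n$-element multisets of the $m$-point uniform metric requires $n(\min\{k,m\}-1)/24$ queries.*
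2. *Let $k$ be large and let $k+1$ divide $n$. Any ratio below $\epsilon^{-z}$ requires $\Omega(k^2)$ queries, even when $\mathrm{eq}_{1+\epsilon}(P)=O(\log k)$.*

Part 1 is the classical bound with the number of locations as a parameter. Theorem 1 turns it into a characterization.

**Corollary 1.** *Fix $a>1$ and $\epsilon,\delta\in(0,1)$. Let $\mathcal X$ be any metric space with at least two points, and let $2\le k\le n^{1-\delta}$. On inputs that embed in $\mathcal X$ with distortion less than $a$, the query complexity of $O_{\epsilon,\delta}(1)$-approximate clustering is*
$$\Omega\big(n\min\{k,\mathrm{eq}_a(\mathcal X)\}\big)\qquad\text{and}\qquad\tilde O\big(n\min\{k,\mathrm{eq}_{a(1+\epsilon)}(\mathcal X)\}\big).$$

Some allowance for distortion is needed in such a statement, since tiny differences between exact distances can identify points.

The corollary also answers the second question. Suppose these inputs can be clustered with $nq$ queries, where $1\le q\le k/100$. Then $\mathrm{eq}_a(\mathcal X)=O(q)$, and Theorem 5 gives an ANN oracle for $\mathcal X$ with query time $O(q\log n)$.

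**Applications.** Table 1 follows from Proposition 1. The cover-tree bound used by Ullah et al. (2023) depends on the expansion constant as $\tau^{12}$. Ours depends on it as $\tau^2$, with more logarithmic factors. In the third and fourth rows the improvement over doubling-based bounds can be exponential.

| Geometry of the input | $\epsilon$ | $E$ |
|---|---|---|
| Expansion constant $\tau$ | $1/2$ | $\le\tau^2$ |
| Doubling constant $\lambda$ | $1/2$ | $\le\lambda^2$ |
| Any metric union of $h$ pieces, each embedding in $\ell_2^D$ with distortion below $1+\epsilon$ | $1/(15\sqrt{D+3})$ | $O(hD)$ |
| $m$ locations at random distances in $\{1,1+\epsilon\}$ (so $\lambda=m$) | any $\epsilon<1$ | $O(\log m)$ |
| Uniform metric on $m$ locations | any | $m$ |

Table 1: The amortized time per point in Theorem 2 is $\tilde O(\min\{k,E\})$.

## 2 Preliminaries and definitions

The input $P$ is a multiset of $n$ points from a metric space $(\mathcal X,d)$, fixed independently of the algorithm's randomness. The algorithm knows $n$ and may query the distance between any two points it holds. Queries and real arithmetic take unit time. Logarithms are binary, and $\tilde O$ hides factors polylogarithmic in $n$. High probability means $1-n^{-C}$ for any desired constant $C$.

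**Clustering and coresets.** A solution is a nonempty $C\subseteq P$ with $|C|\le k$. For a weighted multiset $Q$ of points of $P$, put
$$\mathsf{COST}(Q,C)=\sum_{x\in Q}w(x)\,d(x,C)^z,$$
and let $\mathsf{OPT}(Q)$ be the minimum over solutions. Moving each centre to its nearest point of $Q$ multiplies the cost by at most $2^z$. Thus the choice of where centres may lie affects only constants.

A *$\gamma$-coreset* of $Q$ is a weighted multiset $Z$ with $|\mathsf{COST}(Z,C)-\mathsf{COST}(Q,C)|\le\gamma\,\mathsf{COST}(Q,C)$ for every solution $C$.

**ANN oracles and spanners.** A *$c$-ANN oracle* for $S$ takes a point $q$ and returns $p\in S$ with $d(q,p)\le c\,d(q,S)$. The distances from $q$ to $S$ may be any values consistent with the triangle inequality.

A *spanner of stretch $c$* is a graph on $S$, with edge lengths $d$, in which every pair $x,y$ is joined by a path of length at most $c\,d(x,y)$.

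**Definition 1** (Equilateral number). *For $a>1$, a set $T$ is $a$-equilateral if there is $R>0$ such that $R\le d(x,y)<aR$ for all distinct $x,y\in T$. The number $\mathrm{eq}_a(\mathcal X)$ is the supremum of the sizes of such subsets of $\mathcal X$.*

A map has *distortion less than $a$* if, for some $R>0$, it multiplies every positive distance by a factor in $[R,aR)$. The equilateral number is monotone under taking subsets and subadditive under unions.

A finite space has expansion constant $\tau$ if $|B(x,2r)|\le\tau|B(x,r)|$ for all $x$ and $r$. A space has doubling constant $\lambda$ if every ball is covered by $\lambda$ balls of half the radius.

**Proposition 1.**

1. *$\mathrm{eq}_{3/2}\le\tau^2$ and $\mathrm{eq}_{3/2}\le\lambda^2$.*
2. *$\mathrm{eq}_{1+\epsilon}(\ell_2^D)\le2(D+3)$ for $\epsilon\le1/(5\sqrt{D+3})$.*
3. *If the distances among $m$ points are independent and uniform in $\{1,1+\epsilon\}$, then $\mathrm{eq}_{1+\epsilon}=O(\log m)$ with probability $1-o(1)$.*

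## 3 Building an ANN Oracle

A *$b$-shell* around $p$ is a set $\{y:\ell\le d(p,y)<b\ell\}$ with $\ell>0$. Once $d(q,p)$ is known, every point much closer to $q$ than $p$ lies in one thin shell around $p$. So $p$ is a useful pivot if every thin shell around it misses many candidates. All our algorithms rest on the fact that such pivots are plentiful.

**Lemma 1** (Informative pivots). *Let $V$ be a nonempty finite multiset, $b>1$, $j\ge1$ an integer, and $M=4j\,\mathrm{eq}_{b^{1+1/j}}(V)$. For at least half of the elements $p\in V$, every $b$-shell around $p$ misses more than $|V|/M$ elements of $V$.*

We call these elements *informative*. When only distance queries are counted, the lemma gives a sharp threshold.

**Theorem 4** (ANN queries). *Let $c>1$ and $a=(c+1)/(c-1)$. Let $j\ge1$ be an integer and $|S|\le n$. Given all distances within $S$, a $c$-ANN can be found with $O(j\,\mathrm{eq}_{a^{1+1/j}}(S)\log n)$ distance queries, with high probability. Conversely, on an $a$-equilateral data set $T$, success with probability $2/3$ requires $2|T|/3-1$ queries.*

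This procedure needs a quadratic table and scans all candidates. Algorithm 1 avoids both. It has a parameter $m\ge8$. Let $t$ be the least integer with $(1+\delta)^t\ge\log m$, and put
$$b=(1+\epsilon)^{1/(4t+2)},\qquad c=\frac{b+1}{b-1}=O(t/\epsilon).$$
A pivot $p\in V$ and a threshold $\theta>0$ define
$$V_{\rm in}=\{y\in V:0<d(p,y)<b\theta\},\qquad V_{\rm out}=\{y\in V:d(p,y)\ge\theta\}.$$
This split is *balanced* if both parts have size at most $(1-1/m)|V|$ and
$$|V_{\rm in}|^{1+\delta}+|V_{\rm out}|^{1+\delta}\le|V|^{1+\delta}.$$

---

**Algorithm 1** ANN oracle for $S$

*Build.* Start with $m=8$ and $V=S$.

1. If $|V|\le m$, make a leaf with bucket $V$.
2. Otherwise try $O(\log n)$ uniformly random pivots of $V$, looking for a balanced split.
3. If one is found, store $(p,\theta)$ and recurse on $V_{\rm in}$ and $V_{\rm out}$.
4. If none is found, double $m$ and restart from $S$.

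*Query $q$.* Start at the root.

1. At a node $(p,\theta)$, compute $u=d(q,p)$. If $u=0$, return $p$.
2. Move to $V_{\rm in}$ if $(1-1/c)u\le\theta$, and to $V_{\rm out}$ otherwise.
3. At a leaf, return the closest point among its bucket and the pivots visited.

---

**Theorem 5** (ANN oracle). *Let $|S|\le n$ and $E=\mathrm{eq}_{1+\epsilon}(S)$. With high probability, Algorithm 1 builds a tree in time $\tilde O(E|S|^{1+\delta})$ and space $\tilde O(|S|^{1+\delta})$ that answers every query in time $O(E\log n)$, with $c=O(\log\log(16E)/(\epsilon\delta))$.*

There is no dependence on the aspect ratio, because the overlap between the two parts is multiplicative.

More generally, a *pivot tree* branches at each internal node on an arbitrary function of one distance $d(q,p)$ with $p\in S$. It answers as in the last line of Algorithm 1. Its *cost* is the maximum, over leaves, of depth plus bucket size.

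**Theorem 6.** *Fix $\rho\ge2$. Let $n$ be large and let $t\ge1$ be an integer with $2^{(2\rho)^t}\le n$. There is an $n$-point metric with $\mathrm{eq}_{1+\epsilon}=O(2^{(2\rho)^t}\log n)$ on which every pivot tree of cost at most $n^{1/4}$ and approximation below $t/\epsilon$ has at least $n^{\rho/2}$ leaves.*

Thus, under the promise $\mathrm{eq}_{1+\epsilon}\le E$ with $\log^2n\le E\le n$, polynomial-size pivot trees of this cost need approximation $\Omega(\log\log E/\epsilon)$.

## 4 Building a Coreset

**Offline Coreset.** Let $Q$ be a weighted multiset of points of $P$, with weights at least $1$ and total weight at most $n$. Let $\eta\in(0,1)$. We use Algorithm 1 with $\delta=1/\log n$. Its parameter $m$ is always $O(n)$, so we can fix in advance a bound $c=\tilde O(1/\epsilon)$ on its approximation factor. Put $\beta=4(4c)^z(1+\log n)$.

**1. Partitioning.** Repeat the following until no point remains.

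- Draw $O(k\log n)$ remaining points independently, in proportion to weight, and build the oracle on the set $A$ of points drawn.
- Query every remaining point $x$. Let $r(x)$ be its distance to the answer.
- Let $\nu$ be the least value such that the points with $r(x)\le\nu$ carry at least half of the remaining weight.
- Remove these points and group them by the oracle's answer. Each such group $G$ has diameter at most $\Delta_G:=2\nu$.

**2. Sampling.** Let $\Phi=\sum_Gw(G)\Delta_G^z$ and $s=\Theta(\beta^2\eta^{-2}k\log n)$, with a sufficiently large constant. Put
$$s_G=\max\{1,\lceil s\,w(G)\Delta_G^z/\Phi\rceil\},$$
with $s_G=1$ if $\Phi=0$. If $|G|\le s_G$, keep $G$. Otherwise draw $s_G$ of its points independently in proportion to weight, and give each weight $w(G)/s_G$.

**Lemma 2.** *With high probability, this procedure takes time $\tilde O((|Q|+k)K)$ and returns an $\eta$-coreset of $Q$ of size $\tilde O(k\eta^{-2}\epsilon^{-2z})$. The new weights are at least $1$ and have the same total as before.*

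**Streaming Coreset.** Theorem 2 follows by merge-and-reduce (Appendix C). The factor $c$ enters only the sample size, so a coarse oracle suffices.

## 5 Streaming $k$-median Clustering

It remains to extract $k$ centres from the coreset. For large $k$ we cannot afford all its pairwise distances, so we replace it by a spanner.

**Theorem 7** (Spanners). *Let $|S|\le n$ and $E=\mathrm{eq}_{1+\epsilon}(S)$. With high probability, a spanner of $S$ with $\tilde O(E|S|^{1+\delta})$ edges can be found*

1. *with stretch $O(\log\log(16E)/(\epsilon\delta))$, in time $\tilde O(E|S|^{1+\delta})$;*
2. *with stretch $O(1/(\epsilon\delta^2))$, using $\tilde O(E|S|^{1+\delta})$ distance queries and $\mathrm{poly}(|S|,\log n)$ time.*

The second construction combines many pivots into one pseudometric. Lemma 1 shows that its balls are small, and we can then grow regions in it without further queries.

Any algorithm can be run on the shortest-path metric of the spanner. So for fixed $\epsilon$ and $\delta$, $\tilde O(En^{1+\delta})$ queries also give constant approximations for closest pair, $k$-center, minimum spanning tree, travelling salesman and minimum-cost perfect matching.

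**Extracting $k$ centres.** We use two published results.

- Weighted metric $k$-median and $k$-means have polynomial-time constant-factor approximations (Mettu and Plaxton, 2003).
- In a connected undirected graph with $e$ edges of positive length, $k$-median has a randomized constant-factor approximation in time $\tilde O(e)$ (Thorup, 2005).

Applying them to the coreset or to its spanners gives Theorem 1 (Appendix D).

## 6 Conclusion

Up to logarithmic factors and a small distortion, the query complexities of clustering and of ANN search are both determined by the largest equilateral set. Two gaps remain. For $k=n^{1-o(1)}$, we do not know whether the factor $k^\delta$ is needed for a constant ratio. We also do not know whether the ratio in Theorem 1(3) can be made independent of $E$ in the same running time. Theorem 6 limits pivot trees only.

# A Additional Preliminaries

*Proof of Proposition 1.* All three arguments are standard.

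(1) Let $T$ be finite, with distances in $[R,3R/2)$. It lies in a ball of radius $3R/2$, and hence in $\lambda^2$ balls of radius $3R/8$. Each of these contains at most one point of $T$.

For expansion, put $r=\operatorname{diam}(T)/3<R/2$. The balls $B(y,r)$, $y\in T$, are disjoint. If $B(x,r)$ is the smallest of them, then $|T|\,|B(x,r)|\le|B(x,4r)|\le\tau^2|B(x,r)|$.

(2) Scale a $(1+\epsilon)$-equilateral set of $m$ points so that its squared distances lie in $[1,1+3\epsilon]$. The matrix $H_{xy}=1-\|x-y\|^2$ has rank at most $D+3$. Its diagonal entries are $1$, and its other entries have absolute value at most $3\epsilon$. Hence
$$m^2=(\operatorname{tr}H)^2\le(D+3)\|H\|_F^2\le(D+3)(m+9\epsilon^2m^2)\le(D+3)m+m^2/2.$$

(3) All distances within a $(1+\epsilon)$-equilateral set must be equal. The expected number of such sets of size $h$ is at most $2m^h2^{-h(h-1)/2}$, which is $o(1)$ for $h=\lceil3\log m\rceil$. ∎

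# B Building an ANN Oracle

*Proof of Lemma 1.* Put $s=|V|/M$. Let $U$ be the collection of elements that are not informative, and assume it is nonempty. Each $p\in U$ has a shell, with radii $[\ell_p,b\ell_p)$, that misses at most $s$ elements. One of those is $p$ itself.

Join two elements of $U$ if either is missed by the shell of the other. This graph has average degree at most $2(s-1)$. By Turán's theorem it has an independent set $I$ with $|I|\ge|U|/(2s)$.

For distinct $p,p'\in I$ we have $\ell_p\le d(p,p')<b\ell_{p'}$. So the numbers $\ell_p$, $p\in I$, all lie in one interval $[\ell,b\ell)$. Split it into $j$ intervals of the form $[R,b^{1/j}R)$. One of them contains $\ell_p$ for at least $|I|/j$ elements, and the distances among these elements lie in $[R,b^{1+1/j}R)$. Therefore
$$|U|\le2sj\,\mathrm{eq}_{b^{1+1/j}}(V)=|V|/2.\qquad∎$$

*Proof of Theorem 4.* Start with $V=S$. Choose $p\in V$ uniformly and query $u=d(q,p)$, stopping if $u=0$. Keep only the $y\in V$ with
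$$(1-1/c)u\le d(p,y)<(1+1/c)u.$$
Repeat until $V$ is empty, and return the closest pivot. A discarded $y$ has $d(q,y)\ge u/c$, so the answer is a $c$-ANN.

The retained points lie in an $a$-shell around $p$. By Lemma 1, each step multiplies $\mathbb E|V|$ by at most $1-1/(8j\,\mathrm{eq}_{a^{1+1/j}}(S))$. Markov's inequality gives the upper bound.

For the converse, choose $R<R'<aR$ so that the distances in $T$ lie in $[R,R']$, and put $r=(R'-R)/2$. Pick $x\in T$ uniformly. Place $q$ at distance $r$ from $x$ and $R+r$ from all other points. This respects the triangle inequality, because distances in $T$ lie in $[R,R+2r]$.

Since $(R+r)/r>(a+1)/(a-1)=c$, only $x$ is an acceptable answer. An algorithm making $L$ queries names it with probability at most $(L+1)/|T|$. ∎

*Proof of Theorem 5.*

**Correctness.** At a node, suppose $y\in V$ satisfies $d(q,y)<u/c$. Put $\ell=(1-1/c)u$. Then $\ell<d(p,y)<b\ell$, so $y$ belongs to the child to which $q$ moves. Hence the true nearest neighbour either reaches the bucket or is $c$-approximated by a pivot on the path.

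**Existence of splits.** We show that if $m\ge8E$, then at least half of the pivots admit a balanced split. Apply Lemma 1 with $j=1$ and shell ratio $b^{2t+1}=\sqrt{1+\epsilon}$. Let $p$ be informative, so that every such shell around $p$ misses more than $2|V|/m$ elements.

Let $\mu$ be a median of the distances $d(p,y)$, $y\in V$. If $\mu=0$, a sufficiently small $\theta$ gives $V_{\rm in}=\emptyset$ and $|V_{\rm out}|\le|V|/2$, which is balanced.

Otherwise consider the shell with radii $[\mu b^{-t},\mu b^{t+1})$. More than a $1/m$ fraction of $V$ lies on one side of it. For $0\le i\le t$, let $\alpha_i$ be the fraction of $y\in V$ with

- $d(p,y)<\mu b^{-i}$, if that side is the inner one;
- $d(p,y)\ge\mu b^{i+1}$, if it is the outer one.

Then $1/2\ge\alpha_0\ge\dots\ge\alpha_t>1/m$. Some $i<t$ has $\alpha_{i+1}\ge\alpha_i^{1+\delta}$, since otherwise $\alpha_t<2^{-(1+\delta)^t}\le1/m$.

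Take $\theta=\mu b^{-i-1}$ in the inner case and $\theta=\mu b^{i+1}$ in the outer case. One part has relative size at most $\alpha_i\le1/2$, and the other at most $1-\alpha_{i+1}<1-1/m$. Moreover,
$$\alpha_i^{1+\delta}+(1-\alpha_{i+1})^{1+\delta}\le\alpha_{i+1}+(1-\alpha_{i+1})=1.$$
So the split is balanced.

**Resources.** The depth is $O(m\log n)$. By induction, the sets at any one depth have total size at most $|S|^{1+\delta}$, and so do the buckets. Internal nodes have more than $m$ elements, so there are $O(|S|^{1+\delta}\log n)$ nodes.

For a given pivot, the split changes only when $\theta$ crosses a value $d(p,y)$ or $d(p,y)/b$. All thresholds can therefore be tested in time $\tilde O(|V|)$ by sorting. One attempt to build the tree takes time $\tilde O(m|S|^{1+\delta})$.

By a union bound over the nodes, the first attempt with $m\ge8E$ succeeds with high probability. So the final value satisfies $m<16E$, and $t=O(\log\log(16E)/\delta)$. The costs of the attempts form a geometric series. ∎

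*Proof of Theorem 6.* Define a distribution on $\{0,\dots,t\}$ by $\pi_i=2^{-(2\rho)^i}$ for $i\ge1$, with the remaining mass $\pi_0\ge7/8$ at $0$. For a set $A$ of values, let $A^+$ be the values within $1$ of $A$. We first check that
$$\pi(A)\le\pi(A^+)^\rho.\tag{1}$$
This is trivial if $A$ is empty or contains every value. Otherwise there are two cases.

- If $0\notin A$, let $i=\min A$. Then $\pi(A)\le2\pi_i\le\sqrt{\pi_i}\le\pi_{i-1}^\rho\le\pi(A^+)^\rho$.
- If $0\in A$, let $i$ be the least value outside $A$. Then $A^+\supseteq\{0,\dots,i\}$, so $\pi(A^+)^\rho\ge1-2\rho\pi_i^{2\rho}\ge1-\pi_i\ge\pi(A)$.

**The metric.** Let $R=t/\epsilon$. On a set $S$ of $n$ points, put $d(x,y)=R+\xi_{xy}$, with independent $\xi_{xy}\sim\pi$ for unordered pairs. All distances lie in $[R,2R]$, so this is a metric.

The pairs of a $(1+\epsilon)$-equilateral set must omit the value $0$ or the value $t$. For a fixed set of size $h$, this has probability at most $2(1-\pi_t)^{h(h-1)/2}$. A union bound gives $\mathrm{eq}_{1+\epsilon}=O(\pi_t^{-1}\log n)$ with probability $1-o(1)$.

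**Patterns.** A *pattern* consists of a set $\Pi$ of at most $n^{1/4}$ points and a set of values $A_p$ for each $p\in\Pi$. Its *weight* is $\omega=\prod_p\pi(A_p^+)$. A point $x\notin\Pi$ *fits* it if $\xi_{xp}\in A_p^+$ for all $p\in\Pi$. These events are independent over $x$, and each has probability $\omega$.

There are $\exp(O(n^{1/4}\log n))$ patterns. By the Chernoff bound, a pattern with $\omega\ge n^{-1/2}$ is fitted by at most $n^{1/4}$ points with probability $\exp(-\Omega(\sqrt n))$. Fix a metric that satisfies the equilateral bound and in which this happens for no pattern.

**Counting leaves.** Each leaf defines a pattern. Here $\Pi$ is the set of pivots on its path, and $A_p$ consists of the values $v$ for which $R+v$ is consistent with all tests of $p$ on that path.

Suppose $x$ fits this pattern. For $p\in\Pi$, choose $v_p\in A_p$ within $1$ of $\xi_{xp}$. For the other $y\ne x$, put $v_y=\xi_{xy}$. Then $d(q,x)=1$ and $d(q,y)=R+v_y$ define a valid query that reaches the leaf. Its only answer with approximation below $R$ is $x$, so $x$ is in the bucket.

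Buckets have at most $n^{1/4}$ points, so every leaf has $\omega<n^{-1/2}$. Every vector in $\{0,\dots,t\}^S$ is routed to exactly one leaf. By (1),
$$1=\sum_{\rm leaves}\prod_{p\in\Pi}\pi(A_p)\le\sum_{\rm leaves}\omega^\rho\le n^{-\rho/2}\cdot\#\{\text{leaves}\}.\qquad∎$$

# C Building a Coreset

*Proof of Lemma 2.*

**Resources.** The remaining weight at least halves in each round. So there are at most $1+\log n$ rounds and $O(k\log^2n)$ groups, and the output has at most $s+O(k\log^2n)$ points.

We have $\mathrm{eq}_{1+\epsilon}(A)\le\min\{E,|A|\}=\tilde O(K)$ and $|A|^{1+1/\log n}\le2|A|$. The time bound thus follows from Theorem 5.

Each group keeps its total weight. A sampled group has $w(G)\ge|G|>s_G$, so its new weights exceed $1$.

**Partitioning.** Fix an optimal solution $C^*$ for $Q$, and its clusters. Consider a round with remaining weight $W$. Say that $y$ *covers* $x$ if they lie in the same cluster and $d(y,C^*)\le d(x,C^*)$. In that case $d(x,y)\le2d(x,C^*)$.

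Among $8k+1$ independent draws, at most one per cluster is covered by no other draw. By symmetry, $8k$ draws leave expected uncovered weight below $W/8$. By Markov's inequality they leave at most $W/4$ uncovered with probability at least $1/2$. The set $A$ contains $\Theta(\log n)$ independent batches of this size, so it achieves this with high probability.

The points with $r(x)\ge\nu$ have weight at least $W/2$. Hence points of total weight at least $W/4$ satisfy $\nu\le r(x)\le2c\,d(x,C^*)$. This gives $W\nu^z\le4(2c)^z\,\mathsf{OPT}(Q)$. Summing over the rounds,
$$\Phi\le\beta\,\mathsf{OPT}(Q).\tag{2}$$

**Sampling.** Condition on a partition satisfying (2). If $\Phi=0$, every group has diameter zero and the output is exact. Otherwise fix a solution $C$ and write $\Gamma=\mathsf{COST}(Q,C)$, which is positive by (2).

Let $D_G=\min_{x\in G}d(x,C)$. On $G$, the function $d(x,C)^z$ ranges over an interval of length at most $h_G=(D_G+\Delta_G)^z-D_G^z$. For $z\in\{1,2\}$,
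$$h_G^2\le4\Delta_G^z(D_G+\Delta_G)^z\le8\Delta_G^z(D_G^z+\Delta_G^z).$$
The cost of the output is a sum of independent terms and has mean $\Gamma$. The squared lengths of their ranges add up to at most
$$\sum_G\frac{w(G)^2h_G^2}{s_G}\le\frac{8\Phi}{s}\sum_Gw(G)(D_G^z+\Delta_G^z)\le\frac{8\Phi(\Gamma+\Phi)}{s}\le\frac{16\beta^2\Gamma^2}{s}.$$
By Hoeffding's inequality, the error exceeds $\eta\Gamma$ with probability at most $2\exp(-\eta^2s/(8\beta^2))$. A union bound over the at most $n^k$ solutions completes the proof. ∎

*Proof of Theorem 2.* Take $\eta=\gamma/(2\lceil\log n\rceil)$, and let $B\ge k$ be the size bound in Lemma 2. Read the stream in blocks of $B$ points, each at level $0$. Whenever two stored sets have the same level, replace them by the coreset of their union, at the next level. Output the union of the stored sets and the unfinished block.

There are at most $n/B$ reductions, each on at most $2B$ points, so the time is $\tilde O(nK)$. The space is $\tilde O(B)$. With high probability all reductions succeed. Errors compound over at most $\lceil\log n\rceil$ levels, and $(1\pm\eta)^{\lceil\log n\rceil}$ lies in $[1-\gamma,1+\gamma]$. ∎

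# D Streaming $k$-median Clustering

*Proof of Theorem 7(1).* Build the tree of Theorem 5. Join each pivot to every element of its node, and join all pairs within each bucket. This gives $\tilde O(E|S|^{1+\delta})$ edges.

Given $x,y\in S$, route the query $q=x$. As long as $d(x,p)>c\,d(x,y)$, both $x$ and $y$ belong to the chosen child. So either they share a bucket, or they share a node whose pivot has $d(x,p)\le c\,d(x,y)$. In the second case the path through $p$ has length at most $(2c+1)d(x,y)$. ∎

*Proof of Theorem 7(2).* Put $N=|S|$ and
$$L=\lceil2/\delta\rceil,\quad g=N^{1/L},\quad t=L^2,\quad b=(1+\epsilon)^{1/(4t)},\quad c=\frac{b+1}{b-1}=O\Big(\frac1{\epsilon\delta^2}\Big).$$
We describe a recursive procedure on multisets $V$ with $|V|\ge2$, starting from $S$.

**Pivots.** Repeatedly draw a uniformly random pivot from $V$, query its distances to all of $V$, and add these pairs as edges. Let $V^\circ$ be the elements at positive distance from every pivot drawn so far in this call. On $V^\circ$ define the pseudometric
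$$\sigma(x,y)=\max_{\text{pivots }p}\big|\log_bd(p,x)-\log_bd(p,y)\big|,$$
which is zero before the first draw. It can be computed without further queries. Stop as soon as every ball $B(x)=\{y\in V^\circ:\sigma(x,y)<t\}$, $x\in V^\circ$, has size at most $|V|/g$.

To bound the number of draws, fix $x\in V$. Let $Y=|B(x)|$ while $x\in V^\circ$ and $|B(x)|>|V|/g$, and let $Y=0$ afterwards. The value $Y$ never increases.

Suppose $Y>0$. Apply Lemma 1 to $B(x)$ with $j=1$ and shell ratio $b^{2t}=\sqrt{1+\epsilon}$. The next pivot $p$ is an informative element of $B(x)$ with probability at least $1/(2g)$. In that case either $x$ leaves $V^\circ$, or the new ball lies in the $b^{2t}$-shell around $p$ with inner radius $b^{-t}d(p,x)$. Either way $Y$ loses at least a $1/(4E)$ fraction of its value.

Each draw therefore multiplies $\mathbb EY$ by at most $1-1/(8gE)$. By Markov's inequality and a union bound over $x$, the call stops after $O(gE\log n)$ draws with high probability.

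**Regions.** Start with $W=V^\circ$. While $W$ is nonempty, choose $x\in W$ and put
$$U_0=\{x\},\qquad U_i=\{y\in W:\sigma(x,y)<i\}\quad(1\le i\le t).$$
Since $|U_t|\le N$, some $i<t$ has $|U_{i+1}|\le N^{1/t}|U_i|$. Recurse on $U_{i+1}$ and delete $U_i$ from $W$.

Each child has size at most $|V|/g$, so sets at depth $L$ have at most one element. The deleted sets are disjoint, so the children have total size at most $N^{1/t}|V|$. Each depth thus has total size at most $N^{1+L/t}=N^{1+1/L}$. With high probability, the total number of queries is
$$O(L\cdot N^{1+1/L}\cdot gE\log n)=\tilde O(EN^{1+\delta}).$$

**Stretch.** Let $y,y'$ be distinct elements of $V$. Suppose both lie in $V^\circ$ and $\sigma(y,y')<1$. When the first of them is deleted as part of some $U_i$, both lie in $U_{i+1}$. So the pair passes to a child. This cannot continue down to depth $L$.

In every other case some pivot $p$ satisfies $d(p,y)\ge b\,d(p,y')$, after possibly exchanging $y$ and $y'$. The path through $p$ then has length
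$$d(p,y)+d(p,y')\le c\,\big(d(p,y)-d(p,y')\big)\le c\,d(y,y').\qquad∎$$

*Proof of Theorem 1.* Use Theorem 2 with $\gamma=1/2$ to obtain a coreset $Z$ of size $\tilde O(k\epsilon^{-2z})$. An $\alpha$-approximation for $Z$ with centres in $Z$ is a $3\cdot2^z\alpha$-approximation for $P$. Also,
$$\mathrm{eq}_{1+\epsilon}(Z)\le\min\{E,|Z|\}=\tilde O(K\epsilon^{-2z}).$$

For part 1, query all pairs in $Z$ and run the algorithm of Mettu and Plaxton (2003).

For part 2, run that algorithm on the shortest-path metric of the spanner of $Z$ from Theorem 7(2). Stretch $c$ loses a factor $c^z$.

For part 3, take the spanner from Theorem 7(1) and contract its zero-length edges, adding up the weights. If at most $k$ vertices remain, output them. Otherwise the optimum is at least the shortest edge length $\ell$.

Attach $\lceil w(v)\rceil-1$ pendant vertices to each vertex $v$, by edges of length $\ell/n$. This adds at most $n$ edges. All weights are at least $1$, so the rounding loses a factor of at most $2$. The pendant edges add at most $\ell$ to the optimum.

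Run Thorup's algorithm $O(\log n)$ times and keep the cheapest solution, evaluated by Dijkstra's algorithm. Finally, replace each pendant centre by its parent. The weighted cost of the result is at most the cost of that solution in the enlarged graph. ∎

*Proof of Theorem 3.* By Yao's principle, it suffices to consider a deterministic algorithm that makes at most $L$ queries, each between distinct elements, on a random input.

(1) Let $h=\min\{k,m\}-1$. Place the $n$ elements independently and uniformly at locations $1,\dots,h$. Call this the null input. Then move a uniformly random element $J$ to location $0$. The optimum is zero, so a successful algorithm must output $J$.

In the run on the null input, call an element *matched* once it takes part in a query with answer $0$. If $J$ is never matched, the runs on the two inputs coincide. Since $J$ is independent of the null run, the success probability is at most $(k+\mathbb E[\#\text{matched}])/n$.

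Call an element *fresh* while it is unmatched and has taken part in fewer than $h/2$ queries. Given the transcript and all other locations, a fresh element is uniform over more than $h/2$ locations. A query therefore matches a given fresh endpoint with probability at most $2/h$. In expectation, at most $4L/h$ elements are matched while fresh. At most $4L/h$ elements ever take part in $h/2$ or more queries. Hence
$$\frac23\le\frac13+\frac{8L}{hn},$$
which gives $L\ge nh/24$.

(2) Take $k+1$ locations of equal multiplicity, with independent uniform distances in $\{1,1+\epsilon\}$. Reset the distance of one uniformly random pair of locations to $\epsilon$. The result is a metric. By Proposition 1(3), it has $\mathrm{eq}_{1+\epsilon}=O(\log k)$ with probability $1-o(1)$.

Every solution omits some location, and omitting one outside the chosen pair gives ratio at least $\epsilon^{-z}$. Consider the run on the input before the reset, and fix one location that its output omits. This run queries the chosen pair with probability at most $L/\binom{k+1}2$, and otherwise the two runs coincide. The fixed location lies in the pair with probability $2/(k+1)$. Thus
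$$\frac23-o(1)\le\frac{L}{\binom{k+1}2}+\frac2{k+1},$$
so $L=\Omega(k^2)$. ∎

*Proof of Corollary 1.* The uniform metric on $\min\{k,\mathrm{eq}_a(\mathcal X)\}$ points embeds in $\mathcal X$ with distortion less than $a$. Theorem 3(1) gives the lower bound for large $n$.

An embedding with distortion less than $a$ maps $(1+\epsilon)$-equilateral sets to $a(1+\epsilon)$-equilateral sets. So every admissible input has $E\le\mathrm{eq}_{a(1+\epsilon)}(\mathcal X)$. Since $k^{1+\delta}\le n$, Theorem 1(2) gives the upper bound. ∎
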